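\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\h}{\mathsf h}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Square-Root Error Amplification\\ in Proper Autoregressive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under misspecification, maximum likelihood can multiply the best-in-class squared Hellinger error of an autoregressive model by the sequence length \(H\). Jiang, Zhang, Li and Cai recently showed that, for binary autoregressive linear models in dimension \(d\), a polynomial-time proper learner can reduce this factor to \(O(\min\{d,\sqrt H\})\), and that the order \(\sqrt H\) is optimal uniformly in \(d\) unless \(\mathrm{NP}\subseteq\mathrm{BPP}\). We give short proofs of both results. We recover their excess-mass oracle inequality, with the same sample complexity, by a deterministic learner that uses one sample and finds its weights by halving and doubling. The analysis rests on one uniform likelihood-ratio bound and needs no localization, matrix-constrained program or validation data. For the lower bound, we place the Label Cover constraints in the parameter set, after which soundness follows from Chebyshev's inequality.
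\end{abstract}

\section{Introduction}
\label{sec:intro}

An autoregressive model uses one parameter at every position of every sequence. If the data come from outside the model class, a rare sequence can therefore pull on the likelihood \(H\) times, although it counts only once in the squared Hellinger distance \(\h^2\) between sequence laws. \citet{rohatgi25} measured this effect by the smallest factor \(C_{\rm apx}\) for which a learner guarantees
\[
 \h^2(P,\widehat P)\le\varepsilon+C_{\rm apx}\cdot\OPT,
\]
where \(P\) is the target, \(\widehat P\) is the output and \(\OPT\) is the error of the best model. They showed that next-token prediction incurs a factor of order \(H\), whereas the \(\rho\)-estimator of \citet{baraud18} attains a constant if computation is free.

\citet{jiang26} determined what efficient proper learners can achieve for binary linear models. Their main theorem gives the factor \(O(\min\{d,\sqrt H\})\) in a refined form: this factor multiplies only the mass that a comparator fails to cover, and the dimension term of the sample size is only \(d\log(2+H)/\varepsilon\). These refinements account for much of their proof. Their learner runs through shrinking ellipsoids, with pilot, fitting and validation samples at each scale. It solves a matrix-constrained program at each step in high dimension and enumerates unions of data blocks in low dimension. We ask the following.
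\begin{center}
\emph{Can the full guarantee be obtained from one sample and one concentration inequality?}
\end{center}

\subsection{Our contributions}

\textbf{Efficient proper learning.} We prove the oracle inequality of \citet{jiang26}, with their sample complexity, for a simpler learner (Theorem~\ref{thm:proper}). It runs projected gradient steps over the whole parameter set, with weights given by a finite local rule. The factors \(d\) and \(\sqrt H\) come from the same descent lemma. The only nonelementary result we quote for this theorem is the Brascamp--Lieb covariance bound.

\textbf{Matching computational lower bound.} We also reprove their hardness theorem (Theorem~\ref{thm:lower}). The target consists of fair coins, the soundness analysis is a variance computation, and a single generated trajectory decides the Label Cover instance.

\subsection{Technical overview}

After a change of measure, the sample consists of clean trajectories from a comparator and \(k\) arbitrary ones. Three observations then replace the multiscale argument.

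First, the local geometry need not be estimated. We bound likelihood ratios uniformly by integrating against a Gaussian prior built from half of the sample, and we \emph{average the bound over all halves}. Jensen's inequality preserves its exponential tail. The price of the prior is a sum of leverage scores, whose average over halves is at most \(2d\) for every data set. This step removes the pilot samples, the localization and the need for leverage scores to concentrate.

Second, the weights need not solve an optimization problem. We double or halve one weight at a time as long as this increases a determinant potential by a constant factor. At termination, a trace identity bounds the number of reduced weights. This step removes the convex program, the feasible witness and the duality argument. In low dimension we instead halve weights until all leverage scores are small.

Third, progress is measured by a capped distance between parameters that the learner can compute. The output can then be chosen by comparing iterates with one another, without a statistical test.

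For the lower bound, agreement along the edges of a Label Cover instance is a linear condition on soft labels, so it can be part of the definition of the parameter set. The data then only have to test whether the soft labels are concentrated.

\subsection{Related work}

Both theorems are due to \citet{jiang26}, and we know of no other proofs of them. We keep several of their ideas: bounding the second moment of the weighted scores by the design matrix, retaining a weight \(H^{-1/2}\) on every trajectory, comparing scores through \eqref{eq:scores}, smoothing with symmetric perturbations, averaging over Gaussian directions, and splitting the target at twice the comparator density with a \(\chi^2\) change of measure. The eigenvalue inequality in the proof of Lemma~\ref{lem:uniform} is also theirs, as are the soft labels, rounding and counting test in the lower bound. We prove everything that we take from their paper.

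The averaged likelihood ratio is a classical device \citep{birge93,vandegeer00}, as is integrating it against a prior \citep{zhang06}. Priors built from part of the sample appear in \citet{seeger02}, and from a random part in \citet{negrea19}. Shrinking the prior toward a point follows \citet{blum99}. Our bound on average leverage and our low-dimensional rule adapt Theorems~1 and~2 of \citet{cohen15}, and the rule is a form of bounded-influence weighting \citep{krasker82}. The determinant potential is in the spirit of the barrier method of \citet{batson12}. Robust estimates of gradients were used for learning by \citet{sever19} and \citet{prasad20}. The final step combines the regret bound of \citet{zinkevich03} with the selection method of \citet{lepski91}.

\section{Problem formulation and main results}
\label{sec:model}

\subsection{Model, data and error}

We work in the setting of \citet{jiang26}. A trajectory is \(o=(x,y_{1:H})\), with context \(x\) and tokens \(y_h\in\{0,1\}\). A feature map \(\phi\) defines the contrasts \(z_h=\phi(x,y_{<h}1)-\phi(x,y_{<h}0)\in\R^d\). Under a parameter \(\theta\in\R^d\), token \(h\) equals one with conditional probability \(\sigma(\ip{\theta}{z_h})\), where \(\sigma(s)=1/(1+e^{-s})\). Let \(q_\theta(o)\) be the resulting probability of \(y_{1:H}\) given \(x\). The feasible set \(\Theta\subseteq\R^d\) is nonempty, closed and convex, and all features and all \(\theta\in\Theta\) satisfy
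\[
 \|\theta\|_2\le\sqrt d,\qquad \|\phi\|_2\le\sqrt d,\qquad |\ip{\theta}{\phi}|\le1 .
\]
The learner has oracles for \(\phi\) and for the Euclidean projection \(\Pi_\Theta\).

The data are independent draws from an arbitrary law \(P\) with context marginal \(\cD\). Densities are relative to \(\cD\) times counting measure: \(P\) has density \(p\), and \(Q_\theta\) is the law with density \(q_\theta\). We write \(\h^2(Q,Q')=\int(\sqrt q-\sqrt{q'})^2\le2\) and, for \(v\in\Theta\),
\[
 \Delta_v=\h^2(P,Q_v),\qquad \alpha_v=\int(p-2q_v)_+,\qquad \OPT=\inf_{v\in\Theta}\Delta_v .
\]
The quantity \(\alpha_v\) is the \emph{excess mass}. Throughout, \(\gamma=\min\{d,\sqrt H\}\), \(\|u\|_M^2=u^\top Mu\), and \(C\) is a universal constant that may change from line to line.

\begin{definition}[Output classes]
A \emph{proper} output is a law \(Q_{\widehat\theta}\) with \(\widehat\theta\in\Theta\). A \emph{context-independent mixture} is an average of such laws, with a mixing distribution that does not depend on the context.
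\end{definition}

\subsection{Main results}

\begin{theorem}[Excess-mass oracle inequality; \citealp{jiang26}, Theorem~1]\label{thm:proper}
Let \(0<\varepsilon,\delta<1/2\). Given
\[
 n=O\left(\frac{d\log(2+H)+\min\{d,\sqrt H\}\log(2/\delta)}{\varepsilon}\right)
\]
trajectories, Algorithm~\ref{alg:main} runs in time polynomial in \(d,H,1/\varepsilon\) and \(\log(2/\delta)\). With probability at least \(1-\delta\), its output \(\widehat\theta\in\Theta\) satisfies
\[
 \h^2(P,Q_{\widehat\theta})\le\varepsilon+C\inf_{v\in\Theta}\bigl\{\Delta_v+\min\{d,\sqrt H\}\,\alpha_v\bigr\}.
\]
\end{theorem}

The output is sampled by the model's own rule. Because \(\alpha_v\le2\Delta_v\), the approximation factor is \(O(\min\{d,\sqrt H\})\).

\begin{theorem}[Hardness of proper learning; \citealp{jiang26}, Theorem~2]\label{thm:lower}
Assume \(\mathrm{NP}\not\subseteq\mathrm{BPP}\), fix an integer \(m\ge2\), and let \(H=1024m^2\). Consider randomized learners that run in time polynomial in \(d\) and whose output \(\widehat R\) is proper or an efficiently samplable context-independent mixture. No such learner achieves
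\[
 \h^2(P,\widehat R)\le\frac1{200}+\frac{\sqrt H}{12800}\,\OPT
\]
with probability at least \(9/10\) on all instances of horizon \(H\).
\end{theorem}

\section{Efficient proper autoregressive learning}
\label{sec:proper}

The score and the design matrix of a trajectory are
\[
 G_w=-\nabla_w\log q_w=\sum_h\bigl(\sigma(\ip{w}{z_h})-y_h\bigr)z_h,\qquad A=\sum_hz_hz_h^\top .
\]
The Hessian of \(-\log q_w\) is \(\sum_h\sigma'(\ip{w}{z_h})z_hz_h^\top\). It lies between \(0\) and \(A/4\) for every \(w\in\R^d\), and it is at least \(A/10\) on \(\Theta\), since \(\sigma'(2)>1/10\). For \(w,v\in\Theta\), the norm bounds and the Cauchy--Schwarz inequality give
\begin{gather}
 \|w-v\|_2^2\le4d,\qquad \|w-v\|_A^2\le16H,\qquad \|G_w\|_2\le2H\sqrt d,\label{eq:norms}\\
 G_wG_w^\top\preceq HA,\qquad (G_w-G_v)(G_w-G_v)^\top\preceq\tfrac1{16}\|w-v\|_A^2\,A .\label{eq:scores}
\end{gather}
For the sample \(o_1,\dots,o_n\), put \(A_i=A(o_i)\) and
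\[
 S=I+\sum_{i=1}^nA_i,\qquad D(w,w')=\sum_{i=1}^n\min\{1,\|w-w'\|_{A_i}^2\}.
\]
The capped distance \(D\) satisfies \(D(w,w'')\le2D(w,w')+2D(w',w'')\).

\begin{algorithm}[t]
\caption{Reweighted projected descent}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE trajectories \(o_1,\dots,o_n\); feature and projection oracles
\STATE \(T\leftarrow(4nH)^2\)
\FOR{\(j=1,\dots,n\)}
 \STATE \(w_{j,1}\leftarrow\Pi_\Theta(0)\)
 \FOR{\(r=1,\dots,T\)}
  \STATE \(G_i\leftarrow G_{w_{j,r}}(o_i)\) for all \(i\); compute \(\omega\) by the weight rule
  \STATE \(w_{j,r+1}\leftarrow\Pi_\Theta\bigl(w_{j,r}-\frac4T\sum_i\omega_iG_i\bigr)\)
 \ENDFOR
\ENDFOR
\STATE define \(\overline D_j(w)=\frac1T\sum_{r=1}^TD(w,w_{j,r})\)
\STATE \textbf{return} an iterate \(w\) minimizing \(\max\{j:\overline D_j(w)>4C_*\gamma j\}\), where \(\max\emptyset=0\)
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, the index \(j\) is a guess for the number of exceptional trajectories, and \(C_*\) is a universal constant fixed in Section~\ref{sec:selection}. The weight rule depends on the dimension. In both cases the matrix \(B\) is updated after each move.

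\paragraph{Leverage rule, for \(d\le\sqrt H\).}
Start from \(\omega_i=1\) and let \(B=I+\sum_i\omega_i^2G_iG_i^\top\). While some \(i\) has \(\omega_i^2\|G_i\|_{B^{-1}}^2>1/(4j)\), halve \(\omega_i\).

\paragraph{Barrier rule, for \(d>\sqrt H\).}
Start with every \(\beta_i\) equal to the largest power of two not exceeding \(1/H\). With \(L=6000\), let
\[
 B=LS-\sum_i\beta_iG_iG_i^\top,\qquad x_i=\beta_i\|G_i\|_{B^{-1}}^2 .
\]
As long as a move is available, halve some \(\beta_i\) with \(x_i\ge4\), or double some \(\beta_i<1\) with \(x_i\le1/4\). Then output \(\omega_i=\max\{\beta_i,H^{-1/2}\}\). This rule does not use \(j\).

\medskip
For the analysis, fix \(v\in\Theta\) minimizing \(\Delta_v+\gamma\alpha_v\), which exists by compactness and continuity, and write \(\Delta=\Delta_v\) and \(\alpha=\alpha_v\). We may assume \(\alpha\le1/2\), since otherwise the theorem follows from \(\h^2\le2\). We use exact arithmetic here and treat rounding in Appendix~\ref{app:precision}.

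\subsection{Likelihood evidence from one trajectory}

The function
\[
 \psi(s)=\log\frac{1+e^s}2=\frac s2+\log\cosh\frac s2
\]
is convex, increasing and \(1\)-Lipschitz, with \(\psi(0)=0\) and \(\psi\ge-\log2\). We will also use that \(s^{-2}\log\cosh s\) decreases on \((0,\infty)\). For every \(t\in\R^d\), feasible or not, put
\[
 s_t=\log(q_{v+t}/q_v),\qquad f_t=\psi(s_t),\qquad h_t=\h(Q_v,Q_{v+t}).
\]

\begin{lemma}\label{lem:single}
For all \(t,\xi\in\R^d\):
\begin{enumerate}
\item[(a)] \(\E_{Q_v}\exp(f_t/2+h_t^2/32)\le1\);
\item[(b)] \(f_{t+\xi}+f_{t-\xi}\ge2f_t-\|\xi\|_A^2/4\) and \(h_{t+\xi}^2+h_{t-\xi}^2\ge\frac25h_t^2\);
\item[(c)] \(f_t+f_{-t}\ge2\log\cosh(\ip{t}{G_v}/2)-\|t\|_A^2/8\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have \(\E_{Q_v}e^{f_t/2}=1-\frac12\h^2\bigl(Q_v,\frac12(Q_v+Q_{v+t})\bigr)\). This is at most \(1-h_t^2/32\), because \(|\sqrt{(x+y)/2}-\sqrt x|\ge|\sqrt y-\sqrt x|/4\) for \(x,y\ge0\).

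(b) The Hessian bounds give \(s_t-\|\xi\|_A^2/8\le\frac12(s_{t+\xi}+s_{t-\xi})\le s_t\). The left inequality and the properties of \(\psi\) prove the first claim. For the second, let \(a=e^{s_{t+\xi}/2}\) and \(b=e^{s_{t-\xi}/2}\). The right inequality gives
\[
 e^{s_t/2}\ge\sqrt{ab}=\frac{a+b}2-\frac{(\sqrt a-\sqrt b)^2}2\ge\frac{a+b}2-(a-1)^2-(b-1)^2 .
\]
Taking expectations under \(Q_v\) yields \(1-\frac12h_t^2\ge1-\frac54(h_{t+\xi}^2+h_{t-\xi}^2)\).

(c) Let \(X=\ip{t}{G_v}\) and \(V=\|t\|_A^2\). Then \(s_{\pm t}\ge\mp X-V/8\), so
\[
 f_t+f_{-t}\ge-\frac V8+\log\cosh\frac{X+V/8}2+\log\cosh\frac{X-V/8}2 ,
\]
and \(\log\cosh\) is convex.
\end{proof}

\subsection{A uniform bound by averaging over splits}

We use the following case of \citet[Theorem~5.1]{brascamp76}: if \(\xi\) has the law \(N(0,\Sigma)\) conditioned on a symmetric convex set with nonempty interior, then \(\E\xi\xi^\top\preceq\Sigma\). Set \(\eta=2^{-14}/H\).

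\begin{lemma}[Uniform likelihood bound]\label{lem:uniform}
Let \(o_1,\dots,o_m\) be independent draws from \(Q_v\), and let \(S_J=I+\sum_{i\in J}A_i\) for \(J\subseteq[m]\). Define
\begin{align*}
 Z_1&=\sup_{t\in\Theta-\Theta}\Bigl\{\sum_{i=1}^m\bigl(f_t(o_i)+h_t^2/80\bigr)-4\eta\|t\|_{S_{[m]}}^2\Bigr\},\\
 Z_2&=\sup_{t\in\R^d}\Bigl\{\sum_{i=1}^m\min\{1,f_t(o_i)\}-4\eta\|t\|_{S_{[m]}}^2\Bigr\}.
\end{align*}
Then \(\E e^{Z_l/4}\le(e^2/\sqrt\eta)^d\) for \(l=1,2\).
\end{lemma}

\begin{proof}
We treat both cases together. Let \(t\) range over the domain of the supremum, let \(\widetilde F_t\) be its summand, and put \(F_t=f_t+h_t^2/16\). For \(l=1\), let \(K\) be the set of vectors \(\xi\) with \(|\ip{\xi}{z}|\le8\) for every possible contrast \(z\). For \(l=2\), let \(K=\R^d\). In both cases \(K\) is symmetric and convex, has nonempty interior, and contains \(t+\sqrt\eta K\).

\emph{Smoothing.} For every \(\xi\in K\),
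\begin{equation}
 \tfrac12\bigl(F_{t+\sqrt\eta\xi}+F_{t-\sqrt\eta\xi}\bigr)\ge\widetilde F_t-2\min\{1,\eta\|\xi\|_A^2\}.
 \label{eq:smooth}
\end{equation}
If \(\eta\|\xi\|_A^2\le1\), this follows from Lemma~\ref{lem:single}(b). Otherwise \(l=2\), since \(64H\eta\le1\). The left side is then at least \(-\log2\), and the right side is at most \(-1\).

\emph{One split.} Fix \(J\subseteq[m]\). Let \(\nu_J\) be \(N(0,(\eta S_J)^{-1})\) conditioned on \(K\), and put
\[
 Y_J=\int\exp\Bigl(\frac12\sum_{i\notin J}F_\xi(o_i)\Bigr)\,\nu_J(d\xi).
\]
The prior \(\nu_J\) depends only on the trajectories in \(J\), so Lemma~\ref{lem:single}(a) gives \(\E Y_J\le1\). For \(\xi\sim\nu_J\), the density of \(t+\sqrt\eta\xi\) relative to \(\nu_J\), evaluated at that point, is
\[
 \eta^{-d/2}\exp\Bigl(\frac\eta2\|t+\sqrt\eta\xi\|_{S_J}^2-\frac\eta2\|\xi\|_{S_J}^2\Bigr)\le\eta^{-d/2}\exp\bigl(\eta\|t\|_{S_{[m]}}^2\bigr).
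\]
The covariance bound gives \(\E_\xi\min\{1,\eta\|\xi\|_{A_i}^2\}\le b_i(J):=\min\{1,\tr(S_J^{-1}A_i)\}\). Change measure in \(Y_J\) to the law of \(t+\sqrt\eta\xi\), and apply Jensen's inequality, the symmetry of \(\nu_J\) and \eqref{eq:smooth}. For every sample and every \(t\), we obtain
\begin{equation}
 \log Y_J\ge\frac12\sum_{i\notin J}\widetilde F_t(o_i)-\sum_{i\notin J}b_i(J)-\eta\|t\|_{S_{[m]}}^2-\frac d2\log\frac1\eta .
 \label{eq:split}
\end{equation}

\emph{All splits.} Let \(\E_J\) denote the average over all \(2^m\) subsets. If \(i\notin J\) and \(\lambda_1,\dots,\lambda_d\) are the eigenvalues of \(S_J^{-1}A_i\), then
\[
 \tr(S_{J\cup\{i\}}^{-1}A_i)=\sum_r\frac{\lambda_r}{1+\lambda_r}\ge\frac{\sum_r\lambda_r}{1+\sum_r\lambda_r}\ge\frac{b_i(J)}2 .
\]
For each \(i\), the map \(J\mapsto J\cup\{i\}\) is a bijection from the subsets that omit \(i\) to those that contain it. Hence
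\[
 \E_J\sum_{i\notin J}b_i(J)\le2\,\E_J\sum_{i\in J}\tr(S_J^{-1}A_i)\le2d .
\]
Averaging \eqref{eq:split} over \(J\) and then taking the supremum over \(t\) gives
\[
 \frac{Z_l}4-2d-\frac d2\log\frac1\eta\le\E_J\log Y_J\le\log\E_JY_J .
\]
Exponentiate and take the expectation over the sample.
\end{proof}

\subsection{From the target to clean trajectories}

The next lemma collects everything we need about the sample. Let
\[
 \cE=C_{\cE}\bigl(d\log(2+H)+n\Delta+\log(2/\delta)\bigr)\ge d ,
\]
where \(C_{\cE}\) is a sufficiently large universal constant.

\begin{lemma}[Clean trajectories]\label{lem:clean}
With probability at least \(1-\delta\), there is a set \(\cI\subseteq[n]\), omitting \(k\le2n\alpha+\log(3/\delta)\) indices, such that for all \(w=v+u\in\Theta\) and all \(\Lambda\succeq0\),
\begin{align}
 \sum_{i\in\cI}f_u(o_i)&\le2\cE+D(w,v)/256,\label{eq:U1}\\
 nh_u^2&\le320\cE+240D(w,v)+2k,\label{eq:U2}\\
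 \sum_{i\in\cI}\min\{1,\|G_v(o_i)\|_\Lambda^2\}&\le40\cE+4\tr(\Lambda S).\label{eq:U3}
\end{align}
\end{lemma}

\begin{proof}
The function \(\bar p=\min\{p,2q_v\}\) has integral \(1-\alpha\). Thus \(P\) is a mixture in which the law \(P_0\) with density \(p_0=\bar p/(1-\alpha)\) has weight \(1-\alpha\). Let \(\cI\) index the draws from this component. Since \(\E e^k\le e^{2n\alpha}\), the bound on \(k\) fails with probability at most \(\delta/3\).

Pointwise, \((\bar p-q_v)^2/q_v\le(1+\sqrt2)^2(\sqrt p-\sqrt{q_v})^2\). Therefore \(\int\bar p^2/q_v\le1-2\alpha+6\Delta\), and \(\int p_0^2/q_v\le1+24\Delta\) because \(\alpha\le1/2\). Condition on \(\cI\), and form \(Z_1,Z_2\) from the trajectories in \(\cI\), which are independent draws from \(P_0\). By the Cauchy--Schwarz inequality and Lemma~\ref{lem:uniform},
\[
 \E e^{Z_l/8}\le(1+24\Delta)^{n/2}(e^2/\sqrt\eta)^{d/2}.
\]
Markov's inequality now gives \(Z_1,Z_2\le\cE\), except with probability \(2\delta/3\). Assume this event, and note that \(S_\cI\preceq S\).

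By \eqref{eq:norms}, \(4\eta\|u\|_S^2\le16\eta d+64\eta HD(w,v)\le\cE+D(w,v)/256\). Hence
\[
 \sum_{i\in\cI}f_{\pm u}(o_i)+\frac{(n-k)h_{\pm u}^2}{80}\le2\cE+\frac{D(w,v)}{256},
\]
which contains \eqref{eq:U1}. Lemma~\ref{lem:single}(c) and \(\psi\ge-\log2\) give \(f_u+f_{-u}\ge-2\min\{1,\|u\|_A^2\}\). Adding the displayed inequalities for the two signs therefore yields \((n-k)h_u^2/80\le4\cE+3D(w,v)\). Since \(h_u^2\le2\), this proves \eqref{eq:U2}.

Finally, for every \(t\in\R^d\),
\[
 \min\{1,f_t\}+\min\{1,f_{-t}\}\ge\tfrac15\min\{1,\ip{t}{G_v}^2\}-\tfrac18\|t\|_A^2 .
\]
If neither cap on the left is active, this follows from Lemma~\ref{lem:single}(c) and \(2\log\cosh\frac12>\frac15\). Otherwise the left side is at least \(1-\log2>\frac15\). Using \(Z_2\le\cE\) at \(t\) and \(-t\), we get
\[
 \sum_{i\in\cI}\min\{1,\ip{t}{G_v(o_i)}^2\}\le10\cE+\|t\|_S^2 .
\]
Average this over \(t\sim N(0,\Lambda)\). Since \(\ip{t}{G_v}^2\ge\|G_v\|_\Lambda^2\) with probability at least \(1/4\), we obtain \eqref{eq:U3}.
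\end{proof}

The rest of the proof is deterministic and takes place on the event of Lemma~\ref{lem:clean}.

\subsection{Descent from reweighted scores}

Fix \(w\in\Theta\) and weights \(\omega_i\in(0,1]\). Write \(u=w-v\), \(G_i=G_w(o_i)\), \(V_i=\|u\|_{A_i}^2\) and \(a_i=\omega_i\ip{u}{G_i}\), so that \(\sum_ia_i\) is the progress of the weighted gradient. Put
\[
 N=\#\{i:\omega_i<1\},\qquad W=\sum_{i\in\cI}\omega_iV_i,\qquad \Gamma=\sum_{i\in\cI}\log\cosh(a_i/2).
\]
Directly from the definitions,
\begin{equation}
 D(w,v)\le W+N+k .
 \label{eq:DW}
\end{equation}
The clean trajectories provide two gains, \(W\) and \(\Gamma\). The barrier rule will use \(W\) to pay for the exceptional trajectories, and the leverage rule will use \(\Gamma\).

\begin{lemma}[Descent]\label{lem:descent}
For any weights, \(\sum_{i\in\cI}a_i\ge W/60+\Gamma-3N-4(\cE+k)\).
\end{lemma}

\begin{proof}
Fix \(i\) and let \(s=s_u(o_i)\). The lower Hessian bound on \(\Theta\) gives \(a_i\ge-\omega_is+\omega_iV_i/20\). Since \(\omega_is\le2\psi(\omega_is)\) and \(-a_i\le\omega_is\), we have both
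\begin{align*}
 a_i&\ge\omega_iV_i/20-2\psi(\omega_is),\\
 a_i&=2\log\cosh(a_i/2)-2\psi(-a_i)\ge2\log\cosh(a_i/2)-2\psi(\omega_is).
\end{align*}
By convexity and \(\psi\ge-1\), also \(\psi(\omega_is)\le\omega_i\psi(s)\le f_u(o_i)+\ind_{\{\omega_i<1\}}\). Average the two bounds, sum over \(\cI\), and apply \eqref{eq:U1}:
\[
 \sum_{i\in\cI}a_i\ge W/40+\Gamma-2N-4\cE-D(w,v)/128 .
\]
The claim follows from \eqref{eq:DW} and \(1/40-1/128>1/60\).
\end{proof}

\subsection{The two weight rules}

\begin{lemma}[Weights]\label{lem:weights}
The weight rule always stops after polynomially many moves. If \(j\ge k\), its output satisfies
\[
 N\le W/720+C(\cE+\gamma j),\qquad \sum_{i\notin\cI}|a_i|\le W/240+\Gamma+C(\cE+\gamma j).
\]
\end{lemma}

\begin{proof}[Proof for the barrier rule]
Here \(\gamma=\sqrt H\). Initially \(B\succeq(L-1)S\), by \eqref{eq:scores}. Doubling \(\beta_i\) keeps \(B\) positive definite and multiplies its determinant by \(1-x_i\ge3/4\). Halving \(\beta_i\) multiplies the determinant by \(1+x_i/2\ge3\). Each move therefore multiplies the potential \(\det B\cdot\prod_i\beta_i\) by at least \(3/2\). The potential starts above \((2H)^{-n}\det((L-1)S)\) and never exceeds \(\det(LS)\), so there are \(O(n\log(2H)+d)\) moves.

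At termination, every \(x_i<4\), and \(x_i>1/4\) whenever \(\omega_i<1\). Let \(\Lambda=B^{-1}\), \(\tau=\tr(\Lambda S)\) and \(\lambda_i=\tr(\Lambda A_i)\). Taking the trace of \(\Lambda\) times the definition of \(B\) gives
\[
 L\tau=d+\sum_ix_i,\qquad\text{and hence}\qquad N\le4L\tau .
\]
By \eqref{eq:scores} and \(\beta_i\le\omega_i\le1\), we have \(x_i\le2\|G_v(o_i)\|_\Lambda^2+\omega_iV_i\lambda_i/8\). Combined with \(x_i<4\) and \(\min\{4,y/8\}\le\sqrt y\), this gives
\[
 x_i\le4\min\{1,\|G_v(o_i)\|_\Lambda^2\}+\sqrt{\omega_iV_i\lambda_i}.
\]
Sum this over \(\cI\), using \eqref{eq:U3}, the Cauchy--Schwarz inequality and \(\sum_i\lambda_i\le\tau\). With \(x_i<4\) outside \(\cI\), we find
\[
 L\tau\le d+4k+160\cE+16\tau+\sqrt{W\tau}\le161\cE+4k+L\tau/2+W/L .
\]
Thus \(N\le8W/L+C(\cE+k)\), which proves the first bound.

For the second, \(\omega_i^2\le\beta_i+1/H\). So \(B\succ0\) and \eqref{eq:scores} give \(\sum_i\omega_i^2G_iG_i^\top\preceq(L+1)S\). Moreover, \(\omega_i\ge H^{-1/2}\) and \eqref{eq:norms} give \(\|u\|_S^2\le4d+16kH+\sqrt H\,W\). By the Cauchy--Schwarz inequality,
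\[
 \sum_{i\notin\cI}|a_i|\le\sqrt{(L+1)\,k\,\bigl(4d+16kH+\sqrt H\,W\bigr)}\le W/240+C(d+k\sqrt H).\qedhere
\]
\end{proof}

\begin{proof}[Proof for the leverage rule]
Here \(\gamma=d\). Since \(B\succeq I\), a weight is halved only when \(\omega_i^2\|G_i\|_2^2>1/(4j)\). By \eqref{eq:norms}, this happens \(O(\log(2jHd))\) times for each \(i\). The matrix \(B\) only decreases, so every index that was ever halved ends with \(\omega_i^2\|G_i\|_{B^{-1}}^2>1/(16j)\). These quantities sum to at most \(d\). Hence \(N\le16jd\).

Let \(a_*=\max_i|a_i|\). The stopping condition, the Cauchy--Schwarz inequality and \(k\le j\) give
\[
 4ja_*^2\le\|u\|_B^2=\|u\|_2^2+\sum_ia_i^2\le4d+ja_*^2+\sum_{i\in\cI}a_i^2 .
\]
If \(a_*^2\le4d\), then \(\sum_{i\notin\cI}|a_i|\le2j\sqrt d\). Otherwise \(\sum_{i\in\cI}a_i^2\ge2ja_*^2\). Since \(s^{-2}\log\cosh s\) decreases, it follows that
\[
 \Gamma\ge2j\log\cosh(a_*/2)\ge ja_*-2j\ge\sum_{i\notin\cI}|a_i|-2j .\qedhere
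\]
\end{proof}

\subsection{Selection and the proof of Theorem~\ref{thm:proper}}
\label{sec:selection}

Let \(j\ge k\), and let \(g(w)=\sum_i\omega_iG_w(o_i)\) be the weighted gradient in run \(j\). Lemmas~\ref{lem:descent} and~\ref{lem:weights} give \(\ip{w-v}{g(w)}\ge W/120-C(\cE+\gamma j)\). By \eqref{eq:DW} and Lemma~\ref{lem:weights}, also \(D(w,v)\le2W+C(\cE+\gamma j)\). Thus, for every \(w\in\Theta\),
\begin{equation}
 D(w,v)\le240\ip{w-v}{g(w)}+C(\cE+\gamma j).
 \label{eq:progress}
\end{equation}
Projection does not increase the distance to \(v\), and \(\|g(w)\|_2^2\le Td/4\) by \eqref{eq:norms}. Therefore
\[
 \frac8T\ip{w_{j,r}-v}{g(w_{j,r})}\le\|w_{j,r}-v\|_2^2-\|w_{j,r+1}-v\|_2^2+\frac{4d}T .
\]
Summing over \(r\) shows that these inner products have average at most \(d\le\cE\). By \eqref{eq:progress}, there is a universal constant \(C_*\) such that
\[
 \overline D_j(v)\le C_*\gamma j\qquad\text{whenever}\quad j_*:=\max\{k,\lceil\cE/\gamma\rceil\}\le j\le n .
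\]

Suppose that \(j_*\le n\). Some iterate \(w\) of run \(j_*\) has \(D(w,v)\le C_*\gamma j_*\). For every \(j\ge j_*\), this iterate satisfies \(\overline D_j(w)\le2D(w,v)+2\overline D_j(v)\le4C_*\gamma j\), so its selection criterion is below \(j_*\). The criterion of the output is then also below \(j_*\), and
\[
 D(\widehat\theta,v)\le2\overline D_{j_*}(\widehat\theta)+2\overline D_{j_*}(v)\le10C_*\gamma j_*\le C(\cE+\gamma k).
\]
If \(j_*>n\), then \(\cE>n\), and the final bound holds because \(D\le n\). In either case, \eqref{eq:U2} and the bound on \(k\) give
\[
 \h^2(P,Q_{\widehat\theta})\le2\Delta+2\h^2(Q_v,Q_{\widehat\theta})
 \le C(\Delta+\gamma\alpha)+C\,\frac{d\log(2+H)+\gamma\log(2/\delta)}n .
\]
The last term is at most \(\varepsilon\) for the stated \(n\). The algorithm makes \(nT\) calls to the weight rule and to the projection oracle, followed by \(O((nT)^2)\) evaluations of \(D\), so it runs in polynomial time. \qed

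\section{Computational lower bound for proper learning}
\label{sec:lower}

A Label Cover instance is a bipartite graph with a map \(\pi_e\) from left labels to right labels on each edge \(e=(a,b)\). A labeling satisfies \(e\) if \(\pi_e\) sends the label of \(a\) to the label of \(b\), and the value of the instance is the largest fraction of edges that a labeling satisfies. For every fixed \(s>0\), there are alphabets of constant size for which it is NP-hard to distinguish value \(1\) from value at most \(s\) \citep{arora98,raz98}. We take \(s=1/(40m)\).

\subsection{The instance}

A parameter \(\theta\) assigns to each vertex \(a\) a probability vector \(\theta_a\) over its labels, so \(d\) is the number of vertex--label pairs. Let \(\Theta\) be the polytope of those \(\theta\) for which \(\pi_e\) pushes \(\theta_a\) forward to \(\theta_b\) on every edge \(e=(a,b)\). Testing emptiness and projecting onto \(\Theta\) take polynomial time, by convex quadratic programming \citep{kozlov79}. If \(\Theta\) is empty, the value is not \(1\) and we reject at once.

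A context consists of the right endpoint \(b\) of a uniformly random edge and a set \(U\) that contains each right label independently with probability \(1/m\). At every position, the feature of token \(1\) is the indicator vector of \(\{b\}\times U\), and the feature of token \(0\) is zero. The norm bounds of Section~\ref{sec:model} hold. Given the context, the model generates independent tokens with logit
\[
 Y=\sum_{i\in U}\theta_{b,i}\in[0,1].
\]
The target generates independent fair bits.

If the value is \(1\), the point masses of a satisfying labeling form a parameter in \(\Theta\). Its logit is zero unless \(U\) contains the label of \(b\), which has probability \(1/m\). Hence \(\OPT\le2/m\).

\subsection{Soundness by Chebyshev's inequality}

Suppose that the value is at most \(s\), and let \(\theta\in\Theta\). Draw the label of each vertex independently from its probability vector. By the definition of \(\Theta\), the edge \((a,b)\) is satisfied with probability exactly \(\|\theta_b\|_2^2\). Therefore \(\E\|\theta_b\|_2^2\le s\). Since \(\E[Y\mid b]=1/m\) for every \(b\),
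\[
 \operatorname{Var}Y\le\frac{\E\|\theta_b\|_2^2}m\le\frac1{40m^2},\qquad\text{and so}\qquad\Prob\Bigl(Y\ge\frac1{2m}\Bigr)\ge\frac9{10}.
\]

\subsection{One rollout and the proof of Theorem~\ref{thm:lower}}

Call a trajectory \emph{heavy} if its fraction of ones exceeds \(1/2+1/(24m)\). When \(Y\ge1/(2m)\), each token has mean at least \(1/2+1/(12m)\), because \(\sigma'\ge1/6\) on \([0,1]\). By Hoeffding's inequality, a deviation of \(1/(24m)\) in a given direction has probability at most \(e^{-1024/288}<0.03\). Thus a target trajectory is heavy with probability at most \(0.03\). If the value is at most \(s\), a trajectory from any feasible parameter is heavy with probability at least \(0.9\cdot0.97>0.87\). By averaging, the same holds for any context-independent mixture.

Suppose that a learner achieves the guarantee in Theorem~\ref{thm:lower}. Run it on the instance above, simulating its data and oracles from the graph. Generate one trajectory from its output on a fresh context, and accept if that trajectory is not heavy. If the value is at most \(s\), we accept with probability at most \(0.13\). If the value is \(1\), then \(\sqrt H\,\OPT\le64\), so with probability at least \(0.9\) the output has \(\h^2(P,\widehat R)\le1/100\). Its total variation distance from \(P\) is then at most \(0.1\), and we accept with overall probability at least \(0.9\cdot0.87>0.78\). For fixed \(m\), the procedure takes polynomial time, including the simulation of all biased coins to total error \(0.01\). It places an NP-hard problem in \(\mathrm{BPP}\), a contradiction. \qed

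\section{Discussion and open problems}

\emph{Scope of the two proofs.} Lemmas~\ref{lem:descent} and~\ref{lem:weights} use nothing about the trajectories outside \(\cI\) except their number and the norm bounds, so an adversary could choose them after seeing the clean data. Our hard instance uses a general polytope, as Theorem~\ref{thm:lower} permits. The longer reduction of \citet{jiang26} shows in addition that a product of simplices suffices.

\emph{Remaining questions.} We have not optimized the running time. The two questions raised by \citet{jiang26} are also untouched: the best factor when \(d\) is much smaller than \(\sqrt H\), and whether efficient improper learners can do better than \(\sqrt H\).

\section*{Impact Statement}
This work simplifies the proofs of known theoretical results, and we expect no direct societal effects.

\section*{AI Disclosure Statement}
An AI system developed the arguments and wrote this manuscript. The proofs have not been checked numerically or with a proof assistant.

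\appendix
\section{Finite precision}
\label{app:precision}

Oracle answers of inverse-polynomial precision suffice for Theorem~\ref{thm:proper}. Let \(\zeta=1/(T\sqrt d)\). Compute rational scores \(\widetilde G_i\) within \(\zeta\) of \(G_i\), and a rational matrix \(\widetilde S\) with \(S\preceq\widetilde S\preceq2S\), which is possible because \(S\succeq I\). Round the floor \(H^{-1/2}\) up to a power of two. Every weight is then a power of two with a polynomially bounded exponent, so both rules run in polynomial time in exact rational arithmetic.

The score errors \(e_i=\widetilde G_i-G_i\) satisfy \(\sum_ie_ie_i^\top\preceq n\zeta^2I\preceq S\). They therefore change each use of \eqref{eq:scores} by a constant factor and an additive constant multiple of \(S\), or of \(\tau\) after taking traces. A larger \(L\) absorbs these changes. The errors also change \(\sum_i|a_i|\), \(\sum_{i\in\cI}a_i\) and \(\Gamma\) by \(O(n\sqrt d\,\zeta)=O(1)\). A projection oracle that returns a feasible point within \(\zeta\) of the exact projection adds \(O(\sqrt d\,\zeta)\) to each step of the distance recursion, and hence \(O(1)\) to the average inner product. Finally, it suffices to evaluate \(\overline D_j\) to additive error \(1\). All these changes affect only the universal constants.

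\end{document}
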